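# Online Learning with Unregularized Knowledge Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the knowledge gradient (KG) needs regularization to achieve sublinear regret in Gaussian multi-armed bandit (MAB) problems. If two arms share the best mean, it needs none: the original KG algorithm, and the ORKG algorithm of Lee and Powell with its floor removed, have expected regret $O(K\sqrt T)$. Listing every arm twice therefore turns KG into an online algorithm with worst-case regret of order $K\sqrt T$, without knowledge of the horizon or the noise level. We determine the regret of unregularized KG on every instance up to factors polynomial in $K$, and find its limit law when two arms are optimal or nearly so. If the best arm is unique, ORKG has sublinear regret exactly when its floor $\kappa_R$ satisfies $\ln(1/\kappa_R)=o(T^2)$.

**Keywords:** Knowledge Gradient · Online Learning · Regret Analysis

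## 1 Introduction

This paper concerns an agent that repeatedly chooses one of $K$ arms and receives a noisy reward. In ranking and selection (R&S), only the agent's final recommendation is scored. In online learning, all $T$ rewards count.

KG is a one-step lookahead rule designed for R&S [3, 2]. Ryzhov [11] showed that it samples suboptimal arms in inverse proportion to their gaps. Li and Gao [8] bounded this allocation in finite time and showed that the cumulative regret of KG is linear. Both analyses concern a unique best arm.

Online versions of KG modify the rule. The OKG algorithm [12] weights KG by the remaining horizon. The ORKG algorithm of Lee and Powell [7] imposes a floor $\kappa_R>0$ on a standardized KG. Its high-probability regret bound is of order $L^{RKG}\sqrt{KT\ln(KT)}$, where the smoothness constant $L^{RKG}$ can be of order $1/\kappa_R$. This bound says nothing as the floor vanishes, so it is natural to ask when the floor is actually needed.

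The answer depends on the gap between the two best arms. We prove upper and lower regret bounds for unregularized KG on all instances (Theorem 1), and show that under a two-way tie its regret tracks the running maximum of a random walk (Theorem 2). An agent can always create such a tie by duplicating its arms (Corollary 1). To our knowledge, these are the first sublinear regret bounds for the unmodified KG rule. We also show that the floor of ORKG enters the regret only through an additive term of order $K\sqrt{\ln(1/\kappa_R)}$ (Theorem 3).

## 2 Problem Setting

There are $K\ge2$ independent arms. Arm $x$ gives i.i.d. $N(\mu_x,\sigma_x^2)$ rewards with $\sigma_x>0$. For the analysis, we order the arms so that $\mu_1\ge\dots\ge\mu_K$, and put $\Delta_x=\mu_1-\mu_x$ and $\sigma=\max_x\sigma_x$. The letters $c,C$ denote positive constants that depend only on $r=\sigma/\min_x\sigma_x$. They are absolute when the variances are equal.

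At time $t=0,1,\dots$ the agent pulls an arm $x_t$, chosen from past observations. Let $n_x=n_x(t)$ count the pulls of $x$ before time $t$. The regret is $R_T=\sum_x\Delta_xn_x(T)$. We write the sum of the first $n$ rewards of arm $x$ as $n\mu_x+W_x(n)$.

The agent holds independent Gaussian beliefs with a flat prior, so its first $K$ steps pull each arm once. Its noise hyperparameter $s>0$, written $\sigma^\epsilon$ in [7], need not be correct. The belief about $x$ has mean $\bar\mu_x=\mu_x+W_x(n_x)/n_x$ and standard deviation $\bar\sigma_x=s/\sqrt{n_x}$. Define

$$g_x=\Big|\bar\mu_x-\max_{y\ne x}\bar\mu_y\Big|,\qquad \tilde n_x=\sqrt{n_x(n_x+1)},\qquad z_x=\tilde n_xg_x .$$

The KG [2] and the standardized KG [7] are then

$$\nu_x=\frac{s}{\tilde n_x}f(z_x/s),\qquad \kappa_x=\frac{\nu_x}{\bar\sigma_x}=\frac{f(z_x/s)}{\sqrt{n_x+1}},\qquad f(u)=\int_0^\infty v\,\phi(u+v)\,dv, \tag{1}$$

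where $\phi$ is the standard Gaussian density. The KG algorithm maximizes $\nu_x$. ORKG maximizes

$$\bar\mu_x+\rho_t\bar\sigma_x\max\{\kappa_R,\kappa_x\},\qquad \rho_t=\frac{\sqrt{\beta_t}}{\max\{\kappa_R,\min_y\kappa_y\}},\qquad \beta_t=2\ln\frac{K\pi^2(t+1)^2}{3\delta}, \tag{2}$$

with $\delta\in(0,1)$.

## 3 Online Learning with Unregularized KG

**Definition 1.** *A step is a* KG step *if $x_t$ maximizes $\bar\mu_x+\rho\nu_x$ for some $\rho\in[1/\kappa_{x_t},\infty]$, where $\rho=\infty$ means maximizing $\nu_x$. A rule is* unregularized *if all its steps from time $K$ on are KG steps.*

Both the KG algorithm and ORKG with $\kappa_R=0$ are unregularized. Our bounds contain the lower-order term

$$Q_T=3Ks\sqrt{\ln T}+C\sigma K^2\big(K+s^4/\sigma^4\big).$$

**Theorem 1.** *For every unregularized rule, all means and all $T\ge K$,*

$$\mathbb ER_T\le 2K\Delta_2T+CK\sigma\sqrt T+\sum_x\Delta_x+Q_T. \tag{3}$$

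*Moreover, there is $T_0$, depending only on $K$, $r$ and $s/\sigma$, such that for all means and all $T\ge T_0$,*

$$cK^{-2}\,\Psi_T\le\mathbb ER_T\le CK\,\Psi_T,\qquad \Psi_T=\Delta_K+\Delta_2T+\min\{\Delta_KT,\sigma\sqrt T\}. \tag{4}$$

Unless all means are equal, the regret is thus $\Theta(T)$ for a unique best arm and $\Theta(\sqrt T)$ otherwise. The next theorem describes the transition exactly.

**Theorem 2.** *Fix $K\ge3$, $s$, the variances, positive gaps $\Delta_3,\dots,\Delta_K$, and $h\ge0$. Let $\Delta_2=h/\sqrt T$ and $S_n=n\Delta_2+W_1(n)-W_2(n)$. For every unregularized rule, with probability $1-O(T^{-2})$,*

$$\Delta_xn_x(T)=\max_{n\le T/2}|S_n|+O(T^{1/4}\ln T)\qquad\text{for all }x\ge3. \tag{5}$$

*With $\sigma_\circ^2=(\sigma_1^2+\sigma_2^2)/2$ and $B$ a standard Brownian motion,*

$$\frac{R_T}{\sqrt T}\ \Rightarrow\ \frac h2+(K-2)\max_{0\le u\le1}\Big|\frac{hu}2+\sigma_\circ B_u\Big|,$$

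*and the expectations converge. If $h=0$, then (5) holds almost surely as $T\to\infty$, and $\mathbb ER_T\sim(K-2)\sigma_\circ\sqrt{\pi T/2}$.*

To first order, every arm $x\ge3$ incurs the same regret, regardless of its gap, its variance and $s$. Algorithm 1 makes the favorable case $\Delta_2=0$ hold on every problem.

> **Algorithm 1** KG on Duplicated Arms
>
> 1. Create two entries for each arm, with separate beliefs.
> 2. Observe one reward for each of the $2K$ entries.
> 3. **for** $t=2K,2K+1,\dots$ **do**
>    - Choose an entry that maximizes $\nu$ in (1), computed over all $2K$ entries.
>    - Pull its arm, and update that entry only.

**Corollary 1.** *On every instance, for every $s>0$ and $T\ge2K$, Algorithm 1 satisfies*

$$\mathbb ER_T\le CK\sigma\sqrt T+2\sum_x\Delta_x+8Q_T .$$

*If the best arm is unique, then $\mathbb ER_T\sim(K-1)\sigma_1\sqrt{2\pi T}$.*

*Proof.* The entries form an instance with $2K$ independent arms, at least two of them optimal, and with the same regret. Apply (3), and Theorem 2 with $h=0$. ∎

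The proofs rest on two opposite estimates. KG keeps the quantities $z_x$ approximately equal. A tie prevents their common level from exceeding order $\sqrt T$, which limits exploration. Noise forces the level up to order $\sqrt T$, which makes KG revisit an underestimated best arm. Section 4 states the required lemmas, and the appendix contains all proofs.

## 4 Theoretical Analysis

### 4.1 Balance in a KG Step

Call the arm with the largest $\bar\mu$ the *leader*. The *rival* of $x$ is the arm with the largest $\bar\mu$ other than $x$. The leader is always $x$ or its rival.

**Lemma 1.** *Suppose a KG step pulls $x$ at time $t$.*

*(a) If $n_y\le n_x$, then $z_x\le z_y+s$.*

*(b) For every $y$, $z_x\le z_y+s\sqrt{2\ln t}$.*

*(c) The rival $y$ of $x$ has $n_y\ge n_x-\sqrt{n_x}/2\ge n_x/2$.*

*(d) If $n_x\ge m$ and $z_x>\ell\ge2s$, then the leader $b$ has $n_b\ge m/2$, and every $y$ with $n_y<m/2$ satisfies $n_y(\bar\mu_b-\bar\mu_y)\ge\ell/4$.*

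By (d), a neglected arm is treated as if it had an exploration bonus of order $\ell/n_y$. A bonus of this shape appears in reward-biased maximum likelihood [9], where the designer chooses the numerator. Here the numerator comes from the data.

### 4.2 Separation of the Leading Arms

The main difficulty is that many near-tied arms could take turns in second place and keep the level low. The next lemma bounds how long this can last.

**Lemma 2.** *There is $C_0\ge1$, depending only on $r$, with the following property. Consider any sampling rule, any means, an integer $m\ge K^2$, and $\ell\ge C_0\sigma$. Let $E$ be the event that every step $t<3Km$ with $n_{x_t}\ge m$ is a KG step with $z_{x_t}\le\ell$. Then*

$$\mathbb P(E)\le C\exp\Big(-\frac{c\,m\sigma^2}{K\ell^2}\Big).$$

The proof tracks an effective number of contenders for the lead, namely Hill's diversity number of order three [4]. This number is at most $K$, and its expectation falls by order $\sigma^2/\ell^2$ whenever a near-tied contender is pulled.

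Together, the two lemmas control the shortfall $d_t=(\mu_1-\max_x\bar\mu_x)^+$ at time $t$.

**Lemma 3.** *For every unregularized rule, all $t\ge t_0:=CK^2(K+s^4/\sigma^4)$ and all $v>0$,*

$$\mathbb P\big(d_t>vK\sigma/\sqrt t\big)\le Ce^{-cv^{2/3}}.$$

## 5 Sensitivity Analysis of ORKG

The same lemmas apply when the floor is positive.

**Theorem 3.** *Let $s\ge\sigma$ and $\kappa_R\in(0,1)$. For all $T\ge K$, ORKG satisfies*

$$\mathbb ER_T\le2K\min\Big\{\Delta_2T,\ s\sqrt{2\ln(1/\kappa_R)}\Big\}+CK\sigma\sqrt T+Cs\sqrt{KT\beta_T}+\sum_x\Delta_x+Q_T. \tag{6}$$

*Fix $s$, $\delta$ and an instance with $\Delta_2>0$, and let $\kappa_R$ depend on $T$. Then $\mathbb ER_T=o(T)$ if and only if $\ln(1/\kappa_R)=o(T^2)$.*

Even $\kappa_R=e^{-T}$ gives regret $O(\sqrt{T\ln T})$ for fixed $K$. This agrees with the weak sensitivity to $\kappa_R$ observed in the experiments of [7]. Table 1 collects the guarantees.

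**Table 1.** Leading terms of regret, with noise scales suppressed.

| Algorithm | Assumption | Regret | Source |
|---|---|---|---|
| KG | unique best arm | $\Theta(T)$ | [8] |
| ORKG | correct noise model | $O(L^{RKG}\sqrt{KT\ln KT})$ | [7] |
| ORKG | $s\ge\sigma$ | $O(\sqrt{KT\ln KT}+K\sqrt{T+\ln(1/\kappa_R)})$ | Theorem 3 |
| KG, or ORKG with $\kappa_R=0$ | tied best arms | $O(K\sqrt T)$ | Theorem 1 |
| KG on duplicated arms | none | $O(K\sqrt T)$, tight | Corollary 1 |

## 6 Discussion

A tie can be read as an implicit floor. By (1), a level $z_x$ of order $\sqrt T$ corresponds to $\ln(1/\kappa_x)$ of order $T$, well within the range that Theorem 3 permits. With a unique best arm the level is of order $T$, which falls just outside that range.

Komiyama [5] used the tendency of two tied arms to absorb the sampling budget to show that the Bayes-optimal R&S algorithm can neglect the best arm. Here the tie is at the top, and the same tendency reduces regret. Keeping several estimates per arm also recalls ensemble sampling [10], although Algorithm 1 adds no randomness.

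The regret of Algorithm 1 is minimax optimal in $T$ but not in $K$. The minimax rate is $\sqrt{KT}$ [1, 6], and Corollary 1 shows that the extra factor $\sqrt K$ belongs to the algorithm. We have not identified the limit law for three or more optimal arms, where (4) gives only the order.

## 7 Conclusion

KG has sublinear regret without regularization exactly when the best mean is attained at least twice, and duplicating the arms enforces this condition. When the best arm is unique, ORKG needs a floor, and any floor of size $e^{-o(T^2)}$ suffices.

## References

1. Audibert, J.Y., Bubeck, S.: Minimax policies for adversarial and stochastic bandits. In: COLT (2009)
2. Frazier, P.I., Powell, W.B., Dayanik, S.: A knowledge-gradient policy for sequential information collection. SIAM Journal on Control and Optimization **47**(5), 2410–2439 (2008)
3. Gupta, S.S., Miescke, K.J.: Bayesian look ahead one-stage sampling allocations for selection of the best population. Journal of Statistical Planning and Inference **54**(2), 229–244 (1996)
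4. Hill, M.O.: Diversity and evenness: a unifying notation and its consequences. Ecology **54**(2), 427–432 (1973)
5. Komiyama, J.: Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification. arXiv:2202.05193 (2022)
6. Lattimore, T., Szepesvári, C.: Bandit Algorithms. Cambridge University Press (2020)
7. Lee, D., Powell, W.B.: Online learning with regularized knowledge gradients. In: PAKDD (2022)
8. Li, Y., Gao, S.: On the finite-time performance of the knowledge gradient algorithm. arXiv:2206.06847 (2022)
9. Liu, X., Hsieh, P.C., Bhattacharya, A., Kumar, P.R.: Exploration through reward biasing: reward-biased maximum likelihood estimation for stochastic multi-armed bandits. arXiv:1907.01287 (2019)
10. Lu, X., Van Roy, B.: Ensemble sampling. In: NeurIPS (2017)
11. Ryzhov, I.O.: On the convergence rates of expected improvement methods. Operations Research **64**(6), 1515–1528 (2016)
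12. Ryzhov, I.O., Powell, W.B., Frazier, P.I.: The knowledge gradient algorithm for a general class of online learning problems. Operations Research **60**(1), 180–195 (2012)

## A Proofs

Rescale the rewards and $s$ so that $\sigma=1$. We use two standard maximal inequalities, valid for $a,L>0$:

$$\mathbb P\Big(\sup_{n\ge m}\frac{|W_x(n)|}n>a\Big)\le2e^{-ma^2/2},\qquad \mathbb P\big(\exists n:\,-W_x(n)>L+an\big)\le e^{-2aL}. \tag{7}$$

The first follows from Doob's inequality for the reverse martingale $W_x(n)/n$. The second is Ville's inequality for the supermartingale $e^{-2aW_x(n)-2a^2n}$.

### A.1 Proof of Lemma 1

Put $u_y=z_y/s$. We have $(\bar\mu_x-\bar\mu_y)^+\le g_y$ and $1/\rho\le\kappa_x$, so a KG step satisfies $\nu_y\le\nu_x+g_y\kappa_x$. Divide this by $sf(u_x)/\tilde n_y$. The integral in (1) gives $f(u+\eta)\le e^{-u\eta-\eta^2/2}f(u)$ for $\eta\ge0$. Hence, whenever $\eta:=u_x-u_y\ge0$,

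$$e^{u_y\eta+\eta^2/2}\le\frac{f(u_y)}{f(u_x)}\le\frac{\tilde n_y}{\tilde n_x}+\frac{u_y}{\sqrt{n_x+1}}. \tag{8}$$

If $\eta\ge1$, the left side is at least $e^{\eta^2/2}+u_y$, so $e^{\eta^2/2}\le\tilde n_y/\tilde n_x\le t$. This is impossible when $n_y\le n_x$, which proves (a). Since $\sqrt{2\ln t}>1$, it also proves (b).

For (c), the rival satisfies $g_y\le g_x$. Suppose $n_y<n_x$, and let $a=1-\tilde n_y/\tilde n_x$. Then $u_y\le(1-a)u_x$, so $\eta\ge au_y$. Now (8) gives $a(1+u_y^2)\le u_y/\sqrt{n_x+1}$, and hence $a\le1/(2\sqrt{n_x+1})$. Therefore

$$n_x-n_y\le\tilde n_x-\tilde n_y=a\tilde n_x\le\sqrt{n_x}/2.$$

For (d), part (c) gives $n_b\ge m/2$. An arm with $n_y<m/2$ is thus not the leader, and (a) gives $2n_y(\bar\mu_b-\bar\mu_y)\ge z_y\ge\ell-s\ge\ell/2$. ∎

### A.2 Proof of Lemma 2

Let $\tau\le3Km$ be the first time some count equals $3m$. Let $c_0\in(0,1)$ be chosen below. Let $\zeta$ be the minimum of $\tau$ and the first time at which the chosen arm $x$ has $n_x\ge m$ and one of the following holds:

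- the step is not a KG step;
- $z_x>\ell$;
- $|W_x(n_x)|/n_x>c_0/\ell$.

These conditions are determined before the reward is observed.

**The contenders.** Start with $A=\emptyset$. Call a step $t<\zeta$ *counted* if its arm $x$ has $n_x\ge2m$ or belongs to $A$. Just before a counted pull, add $x$ and then its rival to $A$, if they are absent.

By induction and Lemma 1(c), the $j$th arm to join has count at least $2m-(j-1)\sqrt m\ge m$. So every counted step is a KG step with $m\le n_x<3m$ and $g_x\le\ell/m$. If $\zeta=\tau$, there are at least $m$ counted steps.

**The potential.** Put $\lambda=m/(10\ell)$, $w_y=e^{\lambda\bar\mu_y}$, and

$$\Pi=\Big(\sum_{y\in A}w_y\Big)^{3/2}\Big(\sum_{y\in A}w_y^3\Big)^{-1/2},$$

with $\Pi=0$ for empty $A$. For positive $a,b,w$, Hölder's inequality gives

$$a+w\le(a^{3/2}b^{-1/2}+1)^{2/3}(b+w^3)^{1/3}.$$

So adding an arm raises $\Pi$ by at most one, and $0\le\Pi\le|A|$. Steps that are not counted leave $\Pi$ unchanged.

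Consider a counted pull of $x$, after the additions. Let $F(v)$ be the value of $\Pi$ when $\lambda\bar\mu_x$ is increased by $v$. With $p=w_x/\sum_Aw_y$ and $q=w_x^3/\sum_Aw_y^3$, we have $p'=p(1-p)$, $q'=3q(1-q)$, and

$$\frac{F'}F=\frac32(p-q),\qquad \frac{F''}F=\frac94(p-q)^2+\frac32p(1-p)-\frac92q(1-q).$$

At $v=0$, every weight is at most $e^{0.1}w_x$, and the rival's weight is at least $e^{-0.1}w_x$. Hence

$$p\le e^{0.2}q\le\tfrac54q,\qquad q\le(1+e^{-0.3})^{-1}\le\tfrac35.$$

The expression for $F''/F$ is convex in $p$. At $p=0$ it equals $q(\frac{27}4q-\frac92)$, and at $p=\frac54q$ it equals $q(\frac{147}{64}q-\frac{21}8)$. Both values are at most $-\frac25q$.

Set $G=qF(0)=(q/p)^{3/2}\ge\frac12$, with $p,q$ evaluated at $v=0$. Then

$$|F'(0)|\le\tfrac32G,\qquad F''(0)\le-\tfrac25G,\qquad |F'''(v)|\le Ce^{5|v|}G. \tag{9}$$

For the last bound, $F'''/F$ is a polynomial in $p,q$ without constant term. A shift by $v$ multiplies $p$ and $q$ by at most $e^{3|v|}$, and $F$ by at most $e^{3|v|/2}$.

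**The drift.** With $n=n_x$, the actual shift is

$$V=\frac{\lambda}{n+1}\Big(\varepsilon-\frac{W_x(n)}n\Big),$$

where $\varepsilon\sim N(0,\sigma_x^2)$ is independent of the past. The prefactor lies in $[1/(30\ell),1/(10\ell)]$. Conditionally on the past,

$$|\mathbb EV|\le\frac{c_0}{10\ell^2},\qquad \mathbb EV^2\ge\frac1{900r^2\ell^2},\qquad \mathbb E|V|^3e^{5|V|}\le\frac C{\ell^3}.$$

For $c_0$ small and $C_0$ large, Taylor's theorem and (9) give

$$\mathbb EF(V)-F(0)\le\frac G{\ell^2}\Big(\frac{3c_0}{20}-\frac1{4500r^2}+\frac C\ell\Big)\le-\frac{c_1}{\ell^2},$$

where $c_1>0$ depends only on $r$.

Let $N_t$ be the number of counted steps before $t$. Then $\Pi-|A|+c_1N_t/\ell^2$, stopped at $\zeta$, is a supermartingale. Since $-K\le\Pi-|A|\le0$, the conditional expected number of counted steps remaining after any stopping time is at most $K\ell^2/c_1$. Applying Markov's inequality to successive blocks of $\lceil2K\ell^2/c_1\rceil$ counted steps gives

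$$\mathbb P(N_\zeta\ge m)\le2e^{-cm/(K\ell^2)}.$$

On $E$, either $\zeta=\tau$ or the third stopping condition occurs. By (7), the latter has probability at most $2Ke^{-c_0^2m/(2\ell^2)}$. This is at most $Ce^{-cm/(K\ell^2)}$ when $m\ge K\ell^2$. For smaller $m$ the lemma holds by enlarging $C$. ∎

### A.3 Proof of Lemma 3

Define

$$m=\Big\lfloor\frac t{3K}\Big\rfloor,\qquad \ell_0=C_0+2s,\qquad \ell_1=\sqrt{m/K},\qquad \omega=\max_x\sup_{n\ge m/2}\frac{|W_x(n)|}n .$$

The choice of $t_0$ ensures $m\ge K^2$ and $\ell_1\ge\ell_0^2$. By (7), for $v\ge1$,

$$\mathbb P(\omega>v/\ell_1)\le2Ke^{-Kv^2/4}\le Ce^{-cv^2}. \tag{10}$$

Set $\ell=\ell_1v^{-1/3}$ and $a=v/\ell_1$. We claim that

$$\mathbb P(d_t>2\omega+a)\le Ce^{-cv^{2/3}}. \tag{11}$$

Suppose first that $\ell\ge\ell_0$. Outside the event $E$ of Lemma 2, Lemma 1(d) applies at some time $t'<t$. If $n_1(t')\ge m/2$, then $d_t\le\omega$. Otherwise, with $n=n_1(t')$, the leader $b$ at time $t'$ satisfies

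$$\bar\mu_b\ge\mu_1+\frac{W_1(n)+\ell/4}n .$$

Its belief mean falls by at most $2\omega$ afterwards. So $d_t>2\omega+a$ forces $-W_1(n)>\ell/4+an$. Lemma 2 and (7) now bound the probability in (11) by $Ce^{-cm/(K\ell^2)}+e^{-a\ell/2}$. This proves (11), because $m/(K\ell^2)=a\ell=v^{2/3}$.

If $\ell<\ell_0$, then $v^{1/3}>\ell_1/\ell_0\ge\ell_0$, so $a=v^{2/3}/\ell>v^{1/3}$. Since $d_t\le\sup_n|W_1(n)|/n$, (11) follows from (7).

Finally, combine (10), (11) and $1/\ell_1\le CK/\sqrt t$. Small values of $v$ are covered by enlarging $C$. ∎

### A.4 Proof of Theorem 1

**Upper bound.** Let $M_T=\max_x\max_{n\le n_x(T)}|W_x(n)|$. Each $W_x(n_x(t))$ is a martingale in $t$, so Doob's inequality gives

$$\mathbb EM_T^2\le4\sum_x\mathbb En_x(T)=4T.$$

At a time $K\le t<T$, let $b$ be the leader and choose $i\in\{1,2\}\setminus\{b\}$. Then

$$\min(z_i,z_b)\le2\min(n_i,n_b)(\bar\mu_b-\bar\mu_i)\le\Delta_2T+4M_T.$$

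By Lemma 1(b), the pulled arm $x$ satisfies

$$z_x\le Z_T:=\Delta_2T+4M_T+s\sqrt{2\ln T}.$$

Also $\bar\mu_x\ge\mu_1-d_t-z_x/n_x$, so $\Delta_x\le d_t+(Z_T+M_T)/n_x$. Splitting as in the analysis of MOSS [6, Ch. 9], every pull satisfies

$$\Delta_x\le2d_t\qquad\text{or}\qquad n_x\Delta_x\le2(Z_T+M_T). \tag{12}$$

It follows that

$$R_T\le\sum_x\Delta_x+2\sum_{t=K}^{T-1}d_t+2K(Z_T+M_T). \tag{13}$$

Lemma 3 gives $\|d_t\|_2\le CK/\sqrt t$ for $t\ge t_0$, and (7) gives $\|d_t\|_2\le C$ for all $t$. This proves (3), even with $\|R_T\|_2$ on the left. The upper bound in (4) follows from (3) and $R_T\le\Delta_KT$.

**Lower bound.** We bound the regret below by each of the three terms of $\Psi_T$. Initialization gives $R_T\ge\Delta_K$. Lemma 1(c), applied at the last pull of arm 1, gives $T-n_1(T)\ge(n_1(T)-1)/2$, and this is trivial if $n_1(T)=1$. Hence

$$R_T\ge\Delta_2T/6. \tag{14}$$

For the third term, use the notation of A.3 with $t=T$. Take $\ell=c_2\ell_1$, with $c_2\le1$ so small that the bound in Lemma 2 is at most $1/4$. For $T\ge T_0$ we have $m\ge K^2$ and $\ell\ge\ell_0$.

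Let $n_0=c_3\ell^2<m/2$. For $c_3$ small, Kolmogorov's inequality and (10) show that, with probability at least $3/4$,

$$\max_{n\le n_0}|W_K(n)|\le\ell/16\qquad\text{and}\qquad n_0\omega\le\ell/16.$$

So with probability at least $1/2$, these inequalities hold and Lemma 1(d) applies at some time before $T$. At that time, either $n_K\ge n_0$ or

$$\ell/4\le n_K(\bar\mu_b-\bar\mu_K)\le n_K\Delta_K+\ell/8.$$

Thus $\mathbb ER_T\ge\frac12\min\{n_0\Delta_K,\ell/8\}\ge cK^{-2}\min\{\Delta_KT,\sqrt T\}$. ∎

### A.5 Proof of Theorem 2

Here $T$ is large, and implied constants may depend on all the fixed parameters. Put $L=10\ln T$ and $\epsilon=T^{1/4}\ln T$. By a Gaussian union bound and Lemma 3, the following hold with probability $1-O(T^{-2})$:

- $|W_x(n')-W_x(n)|\le\sqrt{L(n'-n)}$ for all $x$ and $0\le n<n'\le T$;
- $d_t<\Delta_3/2$ for all $T^{1/8}\le t\le T$.

Work on this event, and let $T^{1/4}\le t\le T$.

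**Counts.** We have $Z_t+M_t=O(\sqrt{Lt})$. Thus (12), with horizon $t$, gives $n_x(t)=O(\sqrt{Lt})$ for $x\ge3$. Lemma 1(c), applied at the last pulls of arms 1 and 2, then gives $|n_1-n_2|=O(\sqrt{Lt})$. So for $i=1,2$,

$$n_i=t/2+O(\sqrt{Lt}),\qquad \bar\mu_i=\mu_1+O(\sqrt{L/t}).$$

**Levels.** For $i,j\in\{1,2\}$, the increment bound gives $\tilde n_iW_j(n_j)/n_j=W_j(\lfloor t/2\rfloor)+O(\epsilon)$. Therefore

$$\tilde n_i|\bar\mu_1-\bar\mu_2|=|S_{\lfloor t/2\rfloor}|+O(\epsilon). \tag{15}$$

If the leader is arm 1 or 2, then for $x\ge3$,

$$z_x=\Delta_xn_x+O\big(1+n_x\sqrt{L/t}+\sqrt{Ln_x}\big)=\Delta_xn_x+O(\epsilon). \tag{16}$$

**Upper half of (5).** Consider the last pull of an arm $x\ge3$ before $T$. If it occurs before time $T^{1/4}$, there is nothing to prove.

If the leader at that time is some $b\ge3$, then $\bar\mu_b\ge\bar\mu_1$ forces $n_b=O(L)$. Lemma 1(c) then gives $n_x=O(L)$.

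Otherwise, apply Lemma 1(b) with $y$ the non-leading arm in $\{1,2\}$. By (15) and (16), $\Delta_xn_x\le|S_{\lfloor t/2\rfloor}|+O(\epsilon)$.

**Lower half of (5).** Suppose $i\in\{1,2\}$ is pulled at a time $t\in[T^{1/4},T)$. By Lemma 1(c) and the count estimates, its rival is the other arm in $\{1,2\}$. So the leader is in $\{1,2\}$, and $z_i$ is the left side of (15). Lemma 1(b) and (16) give

$$\Delta_xn_x(T)\ge|S_{\lfloor t/2\rfloor}|-O(\epsilon)\qquad(x\ge3).$$

Only $O(\sqrt{LT})$ steps pull other arms. Hence every $k\le T/2$ has such a time $t$ with $|t-2k|=O(\sqrt{LT})$, and then $|S_k-S_{\lfloor t/2\rfloor}|=O(\epsilon)$. This proves (5).

**Limits.** Arm 2 contributes $\Delta_2n_2(T)=h\sqrt T/2+O(\sqrt L)$. Donsker's theorem now gives the limit law. The $L^2$ bound in A.4 makes $R_T/\sqrt T$ uniformly integrable, so the expectations converge. For $h=0$, apply the Borel–Cantelli lemma and the identity $\mathbb E\max_{u\le1}|B_u|=\sqrt{\pi/2}$. ∎

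### A.6 Proof of Theorem 3

Suppose ORKG pulls $x$ with $\kappa_x>\kappa_R$. Its index in (2) equals $\bar\mu_x+\rho_t\nu_x$, while the index of each $y$ is at least $\bar\mu_y+\rho_t\nu_y$. Since $\rho_t\ge1/\kappa_x$, this is a KG step. From $f(u)\le e^{-u^2/2}$ we also get $z_x\le s\sqrt{2\ln(1/\kappa_R)}$.

Call the other steps after initialization *floor steps*. At a floor step, the index of $x$ is $\bar\mu_x+s\sqrt{\beta_t/n_x}$, and that of arm 1 is at least $\bar\mu_1+s\sqrt{\beta_t/n_1}$. Hence

$$\bar\mu_x\ge\mu_1-Y_t-s\sqrt{\beta_t/n_x},\qquad Y_t:=\max_{1\le n\le t}\Big(-\frac{W_1(n)}n-s\sqrt{\frac{\beta_t}n}\Big)^+. \tag{17}$$

Because $s\ge1$, we have $\mathbb EY_t\le\sum_{n\le t}n^{-1/2}e^{-\beta_t/2}\le2t^{-3/2}$.

Repeat the argument of A.3 for $t_0\le t\le T$. Outside $E$, the only new possibility is a floor step with $n_x\ge m$ at a time in $[m,t)$. In that case (17) gives

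$$d_t\le2\omega+J,\qquad J:=s\sqrt{\beta_T/m}+\sum_{t'\ge m}Y_{t'}.$$

So (11) holds with $d_t-J$ in place of $d_t$, and

$$\mathbb Ed_t\le CK/\sqrt t+Cs\sqrt{K\beta_T/t}.$$

The regret outside floor steps is bounded by the right side of (13), with $Z_T$ replaced by $\min\{Z_T,s\sqrt{2\ln(1/\kappa_R)}\}$. By (17), a floor step costs at most $Y_t+s\sqrt{\beta_T/n_x}+|W_x(n_x)|/n_x$. The expected total of these costs is at most $C+2s\sqrt{KT\beta_T}+2K\sqrt T$. This proves (6), and with it the sufficiency of $\ln(1/\kappa_R)=o(T^2)$.

For necessity, suppose $\ln(1/\kappa_R)\ge\eta T^2$ for some $\eta>0$ and infinitely many $T$. By (7), there is $D$ such that $\max_x\sup_n|W_x(n)|/n\le D$ with probability at least $1/2$. On this event, $z_y\le t(\Delta_K+2D)$ for every arm $y$ at every time $t\ge K$.

Since $f(u)\ge\phi(u+2)$, it follows that $\kappa_y\ge e^{-C't^2}$, with $C'$ independent of $t$ and $T$. For some $\eta'\in(0,1)$, all steps from time $K$ until $\eta'T$ are therefore KG steps. The pathwise bound (14) then gives $\mathbb ER_T\ge\Delta_2\lfloor\eta'T\rfloor/12$ for all large such $T$. ∎
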